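# How Many Seats Can a Campaign Secure? Tight Thresholds for Multi-Winner Election Control via Social Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-winner election, $t$ parties with $k$ candidates each compete for $k$ seats under a scoring rule, and the voters form a social network. A campaign seeds a bounded set of voters with a message for (constructive case) or against (destructive case) a target party. The number of seats that such a campaign can gain is known to be NP-hard to approximate within any factor.

We ask what fraction of the optimal *total* number of seats can be secured, up to an additive constant, for a given scoring rule and a given bound $r$ on the expected spread of one seed. The answer depends on the *width* $w$ of the rule, which counts the positions whose score differs from that of an adjacent position. An algorithm that never reads the network secures $\lfloor \mathrm{OPT}/(rw)\rfloor$ seats if the campaign is destructive, or there are two parties, or the rule is veto.

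Under the Small Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, the ratio $1/(rw)$ is optimal in these cases, and no positive constant ratio is possible in any other case or for unbounded width. The lower bounds hold for every pure scoring rule with polynomially bounded scores, every fixed $t\ge2$ and every integer $r\ge1$, with $k$ part of the input.

**Keywords:** Computational Social Choice, Election Control, Scoring Rules, Small Set Expansion.

## 1. Introduction

A message that spreads through social media can change how voters rank all the candidates of a party at once. A parliamentary campaign, however, is judged by seats. Points given to a candidate who is far behind are wasted, and so are points taken from an opponent who remains safe.

Abouei Mehrizi and D'Angelo [1] formalized this setting. They proved that the number of seats gained is NP-hard to approximate within any factor, for general scoring rules. They then approximated the total score of the party, which serves as a proxy for its seats. Their reductions rely on seeds with large cascades, and the gap they produce is one or two seats. This leaves open what can be guaranteed in a large parliament, and whether the scoring rule matters.

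We consider the following question. *For a given scoring rule, on networks where a seed activates at most $r$ voters in expectation, what fraction of the optimal number of seats can be secured in polynomial time?* We count the seats of the target party in the constructive case and those of its opponents in the destructive case. The budget may not be exceeded, and we allow an additive loss of a constant number of seats.

**Our results.** We answer the question for every pure scoring rule with polynomially bounded scores, every fixed $t\ge 2$ and every integer $r\ge1$. Under the Small Set Expansion Hypothesis (SSEH) and $\mathrm P\ne\mathrm{NP}$, the best ratios are as follows.

| Rule | Constructive, $t=2$ | Constructive, $t\ge3$ | Destructive, any $t$ |
|---|---|---|---|
| Veto ($w=2$) | $1/(2r)$ | $1/(2r)$ | $1/(2r)$ |
| Plurality ($w=2$) | $1/(2r)$ | $0$ | $1/(2r)$ |
| Any other rule of finite width $w$ | $1/(rw)$ | $0$ | $1/(rw)$ |
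| Unbounded width, e.g. Borda | $0$ | $0$ | $0$ |

One algorithm attains all the positive entries, and it reads only the preference lists. Thus knowing the network does not improve the worst-case ratio for seats. The lower bounds hold on disjoint deterministic paths, where maximizing influence is trivial.

The zero entries for finite width need only $\mathrm P\neq\mathrm{NP}$ and hold on networks with no edges. For the same rules, we show that the two constructive seat objectives of [1] are NP-hard to approximate within a polynomial factor, with two parties and no edges.

**Outline.** Section 2 reviews earlier work, and Section 3 gives the model and defines the width. Section 4 proves the lower bounds. Section 5 presents the algorithm and the resulting classification. Section 6 lists open questions.

## 2. Related Works

Kempe, Kleinberg and Tardos [2] showed that the greedy algorithm approximates the expected spread of a cascade within $1-1/e-\epsilon$. Wilder and Vorobeychik [3] applied this to single-winner plurality elections. They approximated the margin in votes within a constant factor and showed that the probability of winning is inapproximable. Corò et al. [4] treated general scoring rules, and Castiglioni et al. [5] treated messages about several candidates and changes to the network.

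The multi-winner model is from [1], and its authors later studied linear thresholds and arborescences [6]. To our knowledge, no approximation guarantee for seats on general networks has been published in this model.

Without edges, the problem is a form of shift bribery. Bredereck et al. [7] studied shift bribery in committee elections for a single preferred candidate. Their algorithm for approval scores guesses a final score and sorts the opponents by the cost of bringing them down to it. We use the same device on both sides of the election. Bribery on behalf of parties and coalitions has been studied when voters choose among parties and representation is proportional [8, 9].

The closest precursor of our tight lower bound is due to Gandhi and Kortsarz [10]. They showed that, under SSEH [11], the factor 2 is optimal for choosing a heaviest set of vertices touched by a given number of edges. The same double counting underlies our case $rw=2$. We also use standard cyclic preference lists to adjust scores, as in the work of Betzler and Dorn [12] on pure scoring rules.

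## 3. Multi-winner Election Control

**Model for influence diffusion.** The $n$ voters are the nodes of a directed graph $G=(V,E)$. In the Independent Cascade Model, each edge $(u,v)$ is kept independently with probability $b_{uv}$. The active set $A_S$ consists of the nodes reachable from the seed set $S$. The *reach* of the network is
$$r(G)=\max_{v\in V}\mathbb E|A_{\{v\}}|,$$
so $\mathbb E|A_S|\le r(G)|S|$. A network with no edges has reach 1.

**Model for multi-winner election control.** We use the model of [1]. There are $t\ge2$ parties $C_1,\dots,C_t$ with $k$ candidates each, and $m=tk$. Members of $C_1$ are *targets*, and the other candidates are *opponents*. Each voter ranks all candidates and gives $f(i)$ points to the one in position $i$, where $f$ is non-increasing and not constant. The $k$ highest scores win. Ties are broken by a fixed order in which targets come first. We write $\mathrm{sc}_A(c)$ for the score of $c$ when the active set is $A$.

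For $i\ge2$, the *height* of position $i$ is $h(i)=f(i-1)-f(i)$. A *block* of a list is an opponent together with the maximal run of targets directly after it. In the constructive case, an active voter moves each opponent to the end of its block. A target at position $i$ in a block then gains $h(i)$, and the opponent loses the sum of the gains in its block. Targets ahead of all opponents do not move.

The destructive update is the mirror image. Reversing all lists and replacing $f$ by $\bar f(i)=f(1)-f(m+1-i)$ turns it into the constructive update, and turns every score $x$ into $nf(1)-x$.

**Objective functions.** The *favoured* candidates are the targets in the constructive case and the opponents in the destructive case. Let $\mathrm{Seats}(S)$ be the expected number of favoured winners. Given a budget $1\le B\le n$, let $\mathrm{OPT}=\max_{|S|\le B}\mathrm{Seats}(S)$. A ratio $\alpha$ is *achievable* on a class of instances if, for some constant $b$, a polynomial-time algorithm always finds at most $B$ seeds with
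$$\mathrm{Seats}(S)\ge\alpha\,\mathrm{OPT}-b.$$

The difference of winners of [1] is $\mathrm{DoW}(S)=\mathrm{Seats}(S)-\mathrm{Seats}(\emptyset)$. For $t=2$, their margin of victory is $\mathrm{MoV}(S)=2\,\mathrm{DoW}(S)$.

**Width of a scoring rule.** A position $i\ge 2$ is a *step* if $h(i)>0$. A position is a *head* if it is not a step and the next position is a step. The *width* $w(f)$ is the number of steps plus the number of heads. Equivalently, it counts the positions whose score differs from that of an adjacent position, so $w(\bar f)=w(f)$. Plurality and veto have width 2, the vector $(2,1,0,\dots,0)$ has width 3, and Borda has width $m$.

Unless stated otherwise, we scale $f$ so that its smallest positive height is 1, and we put $F=f(1)-f(m)$. A scoring rule is a sequence $(f_m)$ of rational scoring functions. It is *pure* if, up to shifting and scaling, $f_{m+1}$ arises from $f_m$ by inserting one entry. We call it *admissible* if it is pure, $f_m$ is computable in time polynomial in $m$, and $F$ is at most polynomial in $m$. By *veto* we mean a rule whose only step is position $m$, for all large $m$.

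The largest and smallest values of $f$ contribute one each to the width. Every other value contributes one or two, according to whether it occurs once or more often. Hence $w(f_m)$ is non-decreasing for a pure rule, and we call its limit $w\le\infty$ the width of the rule. If $w<\infty$, then $F$ and the numbers of steps and heads are eventually constant. If $w=\infty$, the number of steps tends to infinity.

**Lemma 1.** *Activating a voter never lowers the score of a favoured candidate and never raises that of another candidate. It changes at most $w(f)$ scores.*

*Proof.* By mirroring, it suffices to treat the constructive case, where the first claim is immediate. A target that gains is on a step, and we charge it to that step. If an opponent loses, let $i$ be the first step held by a target in its block, and charge the opponent to $i-1$. This position is a step or a head, lies in the same block, and does not hold a gaining target. All charged positions are therefore distinct. ∎

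Put $K=(t-2)k$ in the constructive case and $K=0$ in the destructive case. There are $K+k$ non-favoured candidates.

**Lemma 2.** *For $1\le s\le k$, at least $s$ favoured candidates win if and only if there are a set $P$ of $s$ favoured candidates and a set $Q$ of $K+s$ non-favoured candidates such that all of $P$ finishes ahead of all of $Q$.*

*Proof.* If $s$ favoured candidates win, then at least $K+s$ non-favoured ones lose. Conversely, either all of $P$ wins or all of $Q$ loses. In the latter case at most $k-s$ non-favoured candidates win. ∎

By the two lemmas, activating more voters never reduces the number of favoured winners.

## 4. Hardness Results

We begin with two tools. Let $H$ be a regular undirected multigraph on a set $U$ of $N$ vertices. For $X\subseteq U$, let $\varphi(X)$ be the probability that a uniform vertex and a uniform neighbour of it both lie in $X$. For $y:U\to[0,1]$, let $\hat y(u)$ be the average of $y$ over the neighbours of $u$.

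SSEH [11] states that for every $\eta_0>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following cases:

- some $X$ of size $\delta N$ has $\varphi(X)\ge(1-\eta_0)\delta$;
- every $X$ of size $\delta N$ has $\varphi(X)\le\eta_0\delta$.

We always assume that $N$ is large in terms of the constants.

**Lemma 3.** *Assume SSEH. For every integer $\ell\ge1$ and every $\eta\in(0,1)$, there is $\delta>0$ such that it is NP-hard to distinguish the following cases.*

- *YES: some $X$ of size $\delta N$ has $\varphi(X)\ge(1-\eta)\delta$.*
- *NO: every $y:U\to[0,1]$ of mean at most $\ell\delta$ satisfies $\mathbb E_u[\hat y(u)^2]\le\eta\delta$.*

*Proof.* Put $\kappa=\eta/(2\ell)$, $g=2\ell/\kappa$ and $\eta_0=\eta/(4g^2)$. Only the NO case needs an argument.

If $\delta N\le|Y|\le g\delta N$, a random subset of $Y$ of size $\delta N$ contains any given pair from $Y$ with probability at least $1/(2g^2)$. Hence $\varphi(Y)\le2g^2\eta_0\delta=\eta\delta/2$. The same bound holds for smaller sets by monotonicity.

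The function $y\mapsto\mathbb E[\hat y^2]$ is convex and $\ell\delta N$ is an integer. We may therefore assume that $y$ is the indicator of a set $Y$ with $|Y|\le\ell\delta N$. Let $Y'=\{u:\hat y(u)>\kappa\}$. By regularity $\mathbb E\hat y\le\ell\delta$, so $|Y\cup Y'|\le g\delta N$. Thus
$$\mathbb E[\hat y^2]\le\kappa\ell\delta+\varphi(Y\cup Y')\le\eta\delta.\qquad∎$$

The second tool adjusts scores. Adjusting them takes some care, since the voters added for this purpose can themselves be seeded.

Suppose that $f$ has $z$ steps, and designate $2z$ members of $C_2$ as *dummies*. Call $f$ *veto-like* if its steps are the last $z$ positions. In that case put $q=m-z$ and $p_0=m$. Otherwise, choose a non-step position $q$ with $f(q)<f(1)$ and put $p_0=q$. Let $Z$ consist of $q$ and the steps, and note that $1\notin Z$.

For a non-dummy $c$ and a position $p\in Z$ with $f(p)<f(1)$, a *$(c,p)$-pad* is the following set of $m-z-1$ isolated voters. Fix dummies on $Z$ and shift all other candidates cyclically through the other positions. Then, in the list where $c$ is first, exchange $c$ with the dummy on $p$. The following properties are immediate.

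- All non-dummies other than $c$ receive the same total, and $c$ receives $f(1)-f(p)\in[1,F]$ less.
- If $c$ is an opponent or $p$ is not a step, no target is on a step, so activation changes no score.
- If $f$ is veto-like and $c$ is a target, exactly one voter has an effect when activated. It moves $h(p)$ points from a dummy to $c$.

**Constructive Election Control.** For intuition, consider plurality with $r=1$. A voter whose list begins $o\succ c$ is an edge between an opponent $o$ and a target $c$. Suppose that a target must gain $D$ votes, and an opponent must lose $D$ votes, before one can overtake the other. If a small set of candidates contains almost all of its incident edges, each seed serves two of them and a seat costs $D$ seeds. If small sets expand, almost every seed serves only one, and a seat costs $2D$. In general, a seed reaches $r$ voters, each of whom can serve $w$ candidates.

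**Theorem 1.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. Fix an admissible rule of width $w$, a number $t\ge2$ of parties and an integer $r\ge1$. In the constructive case:*

1. *If $w<\infty$, no ratio above $1/(rw)$ is achievable, even on disjoint deterministic paths of at most $r$ nodes.*
2. *If $w=\infty$, no positive ratio is achievable, even with no edges.*

*Proof.* If $w<\infty$, put $\ell=rw$. If $w=\infty$, put $r=1$ and let $\ell\ge2$ be any integer. It suffices to exclude ratios above $1/\ell$.

Fix $\zeta\in(0,1/4)$. Put $\gamma=\zeta/(3F)$ if $w<\infty$, where $F$ is its eventual constant value, and $\gamma=\zeta/3$ otherwise. Take an instance $H$ of Lemma 3 with $\eta=\gamma\zeta/\ell^3$. Let $z$ be the number of steps of $f=f_{tk}$. We distinguish three cases.

- **C1.** $w<\infty$. Let $d_1,d_2$ be the eventual numbers of steps and heads. Put $L=d_1d_2$ and $k=LN+2d_1$. There are $2z$ dummies.
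- **C2.** $w=\infty$, and $z\le N^4$ for $k=N^8$. Put $d_1=\ell$, $d_2=0$ and $L=\ell N^6$. There are $2z$ dummies.
- **C3.** $w=\infty$, and $z>N^4$ for $k=N^8$. Put $d_1=0$, $d_2=\ell$ and $L=\ell$. There are two dummies.

Put $s^*=\delta LN$. In every case $\ell=r(d_1+d_2)$, and there are at most $\zeta s^*$ dummies, all in $C_2$.

*Candidates and paths.* Each of $C_1$ and $C_2$ contains $LN$ non-dummy candidates that we call *real*, with $L$ of them labelled by each $x\in U$. If $d_i>0$, split the real candidates of $C_i$ into $d_i$ *classes*, each with $L/d_i$ candidates of every label.

The following experiment describes a path of $r$ voters. Choose a uniform *centre* $u\in U$. For each voter and each class, independently choose a uniform neighbour $x$ of $u$ and then a uniform candidate of that class with label $x$. This candidate is *attached* to the voter.

The experiment makes $\ell$ choices of candidates and has polynomially many equally likely outcomes. For each outcome, create $T=LN\lceil8m^3F/\gamma\rceil$ directed paths whose edges have probability 1. Let $\Gamma$ be the total number of paths, and put $B=\delta\Gamma$.

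By regularity, every real member of $C_i$ is attached to $D_i=rd_i\Gamma/(LN)$ path voters. We have $D_i\ge T$ whenever $d_i>0$, and
$$D_1+D_2=\ell B/s^*.\tag{1}$$

*Required properties.* Put $M=Fr\Gamma$. For a given set of at most $B$ seeds, let $n_c$ be the number of active voters to which $c$ is attached. We will choose the lists and add isolated voters so that the properties below hold. Here $\tau$ is some number, $a_c\in[1,F]$ for members of classes, and $a_c=0$ for other real candidates.

**(i)** Up to an error of $m^3F$, the initial scores are as follows.

| Candidate | Initial score |
|---|---|
| Real target $c$ | $\tau-(1-2\gamma)a_cD_1$ |
| Real opponent $o$ | $\tau+(1-2\gamma)a_oD_2$ |
| Other target | at most $\tau-10M$ |
| Other non-dummy in $C_2$ | $\tau+10M$ |
| Member of $C_3,\dots,C_t$ | $\tau-10M$ |

**(ii)** A real opponent $o$ loses exactly $a_on_o$. In C1 and C2, a real target $c$ gains exactly $a_cn_c$. In C3, it gains at most $a_oD_2/N$, for every real opponent $o$.

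**(iii)** No candidate is attached to an added voter, with one exception. In C1 and C2 with $f$ veto-like, an added voter may have one real target attached.

*Lists in C1 and C2.* In C1, match the classes of $C_1$ with the steps and the classes of $C_2$ with the heads. A path voter puts its attached candidates on the positions of their classes and fills the rest arbitrarily. Each maximal run of steps then lies in the block of its own head. So an attached target gains the height of its step, an attached opponent loses the total height of its run, and no other score changes. These amounts define the numbers $a_c$.

In C2, match the classes with $\ell$ distinct steps. A path voter puts its attached targets there and puts dummies on all other steps and heads. Only attached targets gain, and only dummies lose.

In both cases, take $\tau$ so low that every non-dummy is above its value in (i). Add $(c,p_0)$-pads for each non-dummy $c$ until it is within $F$ of that value, increasing $\tau$ each time by the common total of the pad. If $f$ is veto-like and $c$ is a real target, use the step of its class in place of $p_0$, and attach $c$ to the one effective voter of the pad. Polynomially many pads suffice, and (i)–(iii) hold.

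*Lists in C3.* Call the last $N^4$ positions the *tail*. Since $z>N^4$, they all have score below $f(1)$. Let $I$ consist of the $\ell N$ tail positions of smallest height, and let $\mu$ be the largest height in $I$.

There are disjoint intervals $J_1,\dots,J_\ell$, avoiding $I$, such that in each the heights after the first position sum to at least $\max(1,N^2\mu)$:

- If $\mu>0$, removing $I$ cuts the tail into at most $\ell N+1$ intervals. One of them has length at least $\ell(N^2+1)$, and all its heights are at least $\mu\ge1$. Split it into $\ell$ pieces of length at least $N^2+1$.
- If $\mu=0$, greedily choose $\ell$ disjoint pairs $\{i-1,i\}$ that avoid $I$, with $i$ a step.

Choose a further interval $J_0$ of length $\ell N+1$, disjoint from all these sets. Fix a set $\Pi$ of $k$ positions that contains $I$ and the non-first positions of $J_1,\dots,J_\ell$, and avoids their first positions and $J_0$.

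Every path voter puts the targets on $\Pi$, with the real targets on $I$. We shift the real targets cyclically over the $T$ copies of each path, so that their scores are equal. The attached opponent of class $j$ goes to the first position of $J_j$. The other real opponents go to $J_0$, avoiding its last position.

On activation, an attached opponent $o$ loses an amount $a_o\ge\max(1,N^2\mu)$ that depends only on its class. The other real opponents lose nothing, and a real target gains at most $\mu$.

To adjust the scores, let $e_1,e_2$ be the dummies. Form three groups: the real targets $R$, the other targets $R'$, and the set $O$ of all opponents except $e_2$. Consider lists of the shapes
$$\pi_1:\ R\succ R'\succ O\succ e_2,\qquad \pi_2:\ R\succ O\succ e_2\succ R',\qquad \pi_3:\ O\succ e_2\succ C_1,$$
where $\pi_3$ puts $R$ on $I$. Activating such a list changes no score in $O$ and gives at most $\mu$ to each member of $R$.

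The *orbit* of a list consists of the at most $m^3$ lists obtained by cyclically shifting the three groups independently. It gives equal totals within each group. If one group is ranked entirely above another, its members receive at least as much. They receive at least 1 more if the best position of the first group has a larger score than the worst position of the second. Since $f(1)>f(m-1)$ and $f(\ell N+1)>f(m)$, the effects relative to $O$ are these:

- an orbit of $\pi_1$ raises $R$ by at least 1;
- an orbit of $\pi_2$ lowers $R'$ by at least 1 and does not lower $R$;
- an orbit of $\pi_3$ lowers $R$ by at least 1 and does not raise $R'$.

In at least one of $\pi_1,\pi_3$, two positions of $O$ have different scores, since otherwise $f$ would have at most three steps. Given a non-dummy opponent $o$, put $e_1$ on the better of these positions and $o$ on the worse. Take the orbit, and exchange $e_1$ and $o$ in the original list only. This raises $o$ by an amount in $[1,F]$ relative to the other non-dummy opponents, and keeps scores equal within $R$.

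Use these modified orbits to give all non-dummy opponents their values in (i), for some $\tau$. From then on, increase $\tau$ along with the scores in $O$. Add orbits of $\pi_1$ until $R$ has score at least $\tau$. Next add orbits of $\pi_2$ until all of $R'$ is at most $\tau-10M$. Finally add orbits of $\pi_3$ until $R$ is at most $\tau$.

This takes polynomially many voters and establishes (i) and (iii). Property (ii) follows from
$$B\mu\le\Gamma\mu=ND_2\mu\le a_oD_2/N.$$

*Comparing scores.* At most $r\Gamma$ voters are active, so no score changes by more than $M$. Hence real candidates stay within $3M$ of $\tau$. All other non-dummies stay at distance at least $8M$ from $\tau$, on their initial side.

For a real target $c$ and a real opponent $o$, put $W=a_cD_1+a_oD_2\ge T$. By (i) and (ii),
$$\mathrm{sc}_A(c)-\mathrm{sc}_A(o)=a_cn_c+a_on_o-(1-2\gamma)W+\xi,\qquad |\xi|\le2m^3F+\frac WN<\gamma W.\tag{2}$$

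*The YES case.* Seed the first voter of each of the $B$ paths whose centre is in $X$. Call $x\in X$ *good* if at least a $1-\gamma$ fraction of its neighbours lie in $X$. By Markov's inequality, all but a fraction $\eta/\gamma\le\zeta$ of $X$ is good.

Conditioned on a particular choice in the experiment returning a given candidate with label $x$, the centre is a uniform neighbour of $x$. So every real $c\in C_i$ with a good label has $n_c\ge(1-\gamma)D_i$. By (2), we obtain:

> **(Y)** There are $s\ge(1-\zeta)s^*$ real targets and $s$ real opponents such that each of these targets has a strictly larger score than each of these opponents.

These targets also beat all of $C_3,\dots,C_t$. By Lemma 2, $\mathrm{OPT}\ge(1-\zeta)s^*$.

*The NO case.* Put $\beta=\frac{1+\zeta}{(1-\zeta)\ell}<1$. We prove the following for every set of at most $B$ seeds.

> **(N)** If each of $s$ targets scores at least as much as each of $s$ members of $C_2$, then $s\le(\beta+\zeta)s^*$.

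First, for a real target $c$ and a real opponent $o$, we claim that
$$\mathrm{sc}_A(c)\ge\mathrm{sc}_A(o)\ \Longrightarrow\ n_c+n_o\ge(1-\zeta)(D_1+D_2).\tag{3}$$
Write $x_1=D_1-n_c$ and $x_2=D_2-n_o$. By (iii), $x_2\ge0$. By (2), $a_cx_1+a_ox_2\le3\gamma W$. In C2 and C3 only one term is present, and (3) follows by dividing by its coefficient.

In C1 we have $3\gamma W\le\zeta(D_1+D_2)$. If $x_1\ge0$, then $x_1+x_2\le a_cx_1+a_ox_2$. If $x_1<0$, then $f$ is veto-like by (iii). It has a single head, so $a_o=F\ge a_c$ and $a_o(x_1+x_2)\le a_cx_1+a_ox_2$. Either way, (3) holds.

Now suppose that (N) fails. After discarding the dummies, more than $\beta s^*$ candidates remain on each side. All are real, by the separation of scores noted above. Choose among them sets $P\subseteq C_1$ and $Q\subseteq C_2$ of a common size $s'$, with $\beta s^*<s'\le s^*$. Pairing $P$ with $Q$ and using (1) and (3) gives
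$$\sum_{c\in P\cup Q}n_c\ \ge\ (1-\zeta)\,s'\,\ell B/s^*\ >\ (1+\zeta)B.\tag{4}$$

Call a choice in the experiment a *hit* if it returns a member of $P\cup Q$. For a fixed class, let $y(x)$ be the fraction of its candidates with label $x$ that lie in $P\cup Q$. The class has at least $LN/\ell$ members, so $y$ has mean at most $\ell\delta$.

Given the centre $u$, the choices are independent, and a choice in this class is a hit with probability $\hat y(u)$. By Cauchy–Schwarz and Lemma 3, any two choices are both hits with probability at most $\eta\delta$. Thus at most $\ell^2\eta B$ paths have more than one hit, and each of them has at most $\ell$.

Every other path, and every isolated voter, contributes at most 1 to the sum in (4). The seeds meet at most $B$ components, so the sum is at most $B+\ell^3\eta B\le(1+\zeta)B$. This contradicts (4) and proves (N).

If $s$ targets win, then at least $s$ members of $C_2$ lose. So (N) gives $\mathrm{OPT}\le(\beta+\zeta)s^*$.

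Finally, let $\alpha>1/\ell$ and choose $\zeta$ with $\alpha(1-\zeta)>\beta+\zeta$. Since $s^*\ge\delta N$, an additive constant is negligible. An algorithm achieving $\alpha$ would therefore distinguish the two cases of Lemma 3. ∎

With a third party, the target party must beat $K\ge k$ additional opponents however few seats it wants. This fixed cost can consume the entire budget. The next two proofs use the theorem that, for every $\epsilon>0$, a maximum independent set in an $N$-vertex graph is NP-hard to approximate within $N^{1-\epsilon}$ [13].

**Theorem 2.** *Fix an admissible rule of finite width other than veto, and let $0<\epsilon<1/3$. In the constructive case, on networks with no edges, the following are NP-hard to approximate within a factor $k^{1/3-\epsilon}$, even with a constant additive loss:*

1. *$\mathrm{Seats}$, for every fixed $t\ge3$;*
2. *$\mathrm{DoW}$ and $\mathrm{MoV}$, for $t=2$.*

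*Proof.* Shift and scale $f$ so that its values are integers of bounded size and $f(1)=0$. Let $z$ be its number of steps and $p$ its last step. Put $a=h(p)$ and $\lambda=f(1)-f(p_0)$. For large $m$, we can choose $p_0$ so that these three numbers $z,a,\lambda$ do not depend on $m$.

Given a simple graph $H$ on $N$ vertices, add edges with a single endpoint until every vertex lies in exactly $N$ edges. Let $E_H$ be the resulting edge set, and put
$$N'=N+2z,\quad \rho=(\lambda+1)N'+1,\quad \Lambda=\rho|E_H|,\quad k=\Lambda+2z,\quad B=\lambda\Lambda.$$

Suppose first that $t\ge3$. Party $C_1$ contains a candidate $c_v$ for every vertex $v$. Party $C_2$ consists of $2z$ dummies and *edge candidates* $o_{e,j}$, for $e\in E_H$ and $1\le j\le\rho$. Party $C_3$ contains $k-N'$ *strong* candidates. All remaining candidates are *weak*.

For every $e$, $j$ and $v\in e$, create $\lambda$ identical voters. They put $o_{e,j}$ on position $p-1$, put $c_v$ on position $p$, and put dummies on the remaining steps. Activating one of them moves $a$ points from $o_{e,j}$ to $c_v$ and changes nothing else. Each $c_v$ has $\Delta=\lambda\rho N$ such voters.

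We add $(c,p_0)$-pads so that, for some $\tau$, the initial scores satisfy
$$c_v:\ \tau-a\Delta,\qquad o_{e,j}:\ \tau+a\lambda,\qquad \text{strong}:\ >\tau+a\lambda,\qquad \text{weak}:\ <\tau-a\lambda-BF.$$
All scores before padding are multiples of $\lambda$, and a pad lowers one non-dummy by exactly $\lambda$ relative to the others. If $f$ is not veto-like, we can therefore obtain these scores with pads whose activation has no effect.

If $f$ is veto-like, then $z\ge2$, $p=m$ and $\lambda>a$. Before padding, $c_v$ has score $-\lambda\Delta$, every edge candidate has at least $-2\lambda(\lambda-a)$, and the strong candidates have 0. Take $\tau=-(\lambda-a)\Delta$, which is a multiple of $\lambda$. Since $\rho N\ge a+2$, we have
$$\tau+a\lambda\le-2\lambda(\lambda-a)<0.$$
So only edge candidates and weak candidates need pads. Activating a voter of such a pad can affect only a weak candidate and a dummy.

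In both cases, the strong candidates always win, since the only other candidates that can precede them are dummies. The weak candidates always lose, since they remain behind all strong and edge candidates.

Let $X$ be an independent set. For each $o_{e,j}$, seed the $\lambda$ voters of one endpoint of $e$, choosing the endpoint in $X$ if there is one. All edge candidates and all $c_v$ with $v\in X$ now have score $\tau$. Ties favour targets, so at most $(k-N')+2z+(N-1)=k-1$ candidates precede such a $c_v$. Hence it wins.

Conversely, take at most $B$ seeds and suppose that $c_v$ wins. At least $\Lambda-N'$ edge candidates lose. If $x$ of the voters of $c_v$ are inactive, each losing edge candidate has at least $\lambda+x$ active voters. Thus
$$(\Lambda-N')(\lambda+x)\le\lambda\Lambda.$$
As $\Lambda-N'>\lambda N'$, this forces $x=0$. If both endpoints of an edge $e$ of $H$ won, each $o_{e,j}$ would have $2\lambda$ active voters. The total would be at least $\lambda(\Lambda-N')+\lambda\rho>B$, which is impossible. So the winning $c_v$ form an independent set.

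Therefore $\mathrm{OPT}$ is the independence number of $H$, and $k=\Theta(N^3)$. An additive loss $b$ changes the ratio by only a constant factor, because $\max(1,y-b)\ge y/(b+1)$ and a single vertex is independent. This proves part 1.

For $t=2$, place the strong candidates in $C_1$. They are never on a step, so their scores remain fixed and the argument is unchanged. With no seeds, no $c_v$ wins. Thus $\mathrm{DoW}$ counts the winning $c_v$, and $\mathrm{MoV}$ is twice this number. ∎

When the reach may grow, a nearly linear dependence on it is necessary even without SSEH. The proof encodes independence by threshold constraints, in the manner of Amaldi and Kann [14].

**Theorem 3.** *Consider the constructive case with plurality and $t=2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees $\mathrm{OPT}/r(G)^{1-\epsilon}-b$ seats, for any constants $\epsilon\in(0,1)$ and $b$.*

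*Proof.* Given a graph $H$ on $N$ vertices and a budget $B\le N$, put $k=N+1$. The targets are a candidate $c_v$ for each vertex and one candidate with no votes.

For each vertex $u$, create a *hub* that ranks two opponents first. It has deterministic edges to new voters whose lists begin $o\succ c_v$, for a fixed opponent $o$. There are two such voters for $v=u$, and one for each other vertex $v$ not adjacent to $u$. Add isolated voters whose second choice is an opponent, giving $N+1$ votes to each opponent and $N-B$ votes to each $c_v$. The reach is at most $N+2$.

A candidate $c_v$ wins exactly when it gains $B+1$ votes. Its own hub contributes two, the hub of a neighbour contributes none, and any other seed contributes at most one. So $c_v$ wins only if its hub is seeded and no neighbour's hub is. The winners thus form an independent set. Conversely, the hubs of an independent set of size $B$ elect $B$ targets. Running the algorithm for every $B$ would approximate the maximum independent set within $O(N^{1-\epsilon})$. ∎

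**Destructive Election Control.** Statements (Y) and (N) do not depend on tie-breaking, so the first construction can be mirrored.

**Theorem 4.** *Under the assumptions of Theorem 1, both of its conclusions also hold in the destructive case.*

*Proof.* The rule $(\bar f_m)$ is admissible and has the same width. Apply the construction of Theorem 1 to it, but give the members of $C_3,\dots,C_t$ the value $\tau+10M$ in (i). This is possible because the construction adjusts each non-dummy opponent separately. The proofs of (Y) and (N) are unaffected.

Now reverse all lists, and use $f$ with the destructive update. For every seed set, the order of the scores is reversed. In the YES case, (Y) gives $s\ge(1-\zeta)s^*$ opponents strictly ahead of $s$ targets. By Lemma 2 with $K=0$, the opponents win at least $s$ seats.

In the NO case, the members of $C_3,\dots,C_t$ are behind all $k$ targets and never win. If the opponents win $s$ seats, then $s$ members of $C_2$ finish ahead of $s$ targets, and (N) gives $s\le(\beta+\zeta)s^*$. This is the same gap as before. ∎

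## 5. Approximating the Number of Seats

We now match the lower bounds. The algorithm guesses a cutoff score and computes, separately for each candidate, how many directly seeded voters bring it to the desired side of the cutoff.

For a candidate $c$ and $0\le j\le n$, let $V_c(j)$ be a set of $j$ voters whose activation changes the score of $c$ the most. Let $g_c(j)$ be the score of $c$ when exactly these voters are active.

For a cutoff $\theta$ and a favoured candidate $c$, let $\mathrm{cost}_\theta(c)$ be the least $j$ with $g_c(j)\ge\theta$. For a non-favoured $c$, let it be the least $j$ with $g_c(j)\le\theta$ in the constructive case, or with $g_c(j)<\theta$ in the destructive case. The cost is infinite if there is no such $j$.

1. Try every cutoff $\theta=g_c(j)$ with $c$ favoured, and every $s\in\{1,\dots,k\}$.
2. Call $(\theta,s)$ *affordable* if the $s$ cheapest favoured candidates and the $K+s$ cheapest non-favoured candidates have total cost at most $B$.
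3. Take an affordable pair with the largest $s$, denoted $\hat s$. Return the union of the sets $V_c(\mathrm{cost}_\theta(c))$ over the selected candidates. If no pair is affordable, put $\hat s=0$ and return $\emptyset$.

The algorithm is deterministic, runs in polynomial time and uses at most $B$ seeds. It reads neither the edges nor their probabilities.

**Theorem 5.** *Suppose that the campaign is destructive, or $t=2$, or $f$ is veto. For every such instance, the returned seeds elect at least*
$$\left\lfloor\frac{\mathrm{OPT}}{r(G)\,w(f)}\right\rfloor$$
*favoured candidates in every outcome of the diffusion.*

*Proof.* By Lemma 1, further activations keep each selected candidate on its side of the cutoff. By the tie-breaking rule and Lemma 2, at least $\hat s$ favoured candidates win.

Write $w=w(f)$. Consider any active set $A$ under which exactly $s\ge1$ favoured candidates win. We claim that, at some cutoff tried by the algorithm:

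> $(*)$ There are $K$ non-favoured candidates of cost zero, and there are $s$ favoured and $s$ further non-favoured candidates of total cost at most $w|A|$.

Take $P,Q$ from Lemma 2. Let $n_c$ be the number of voters of $A$ whose activation changes the score of $c$. By Lemma 1, $\sum_cn_c\le w|A|$.

Put $\theta=\min_{c\in P}g_c(n_c)$. For every $o\in Q$,
$$g_o(n_o)\le\mathrm{sc}_A(o)\le\min_{c\in P}\mathrm{sc}_A(c)\le\theta.$$
The middle inequality is strict in the destructive case, since ties favour targets. Hence $\mathrm{cost}_\theta(c)\le n_c$ for all $c\in P\cup Q$. This proves $(*)$ when $K=0$, that is, in the destructive case and for $t=2$.

It remains to treat the constructive case with $f=(1,\dots,1,0)$ and $K>0$. Every voter who ranks a target last moves it up on activation. So $g_c(j)=\min(g_c(0)+j,n)$ for every target $c$. For $o\in Q$, the cost is $x_o=\max(0,g_o(0)-\theta)$.

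Let $x$ be the $K$-th smallest of the numbers $x_o$, and put $\theta'=\theta+x$. Either $x=0$ or $\theta'$ is the initial score of an opponent. In both cases $\theta'$ is an integer between $\theta$ and $n$, so the algorithm tries it.

At $\theta'$, the $K$ cheapest members of $Q$ cost nothing. The other $s$ members of $Q$ each cost exactly $x$ less than before, while the $s$ members of $P$ each cost at most $x$ more. This proves $(*)$.

Now let $1\le j\le s$. Keep the $K$ free candidates in $(*)$ and the $j$ cheapest from each of the two sets of size $s$. Their total cost is at most $(j/s)\,w|A|$. If $s>\hat s$, then $j=\hat s+1$ is not affordable, and so
$$s<(\hat s+1)\,\frac{w|A|}{B}.\tag{5}$$
If $0\le s\le\hat s$, then (5) holds whenever $|A|\ge B$.

By monotonicity, there is an optimal seed set $S^*$ of size exactly $B$. Inequality (5) holds for every outcome $A=A_{S^*}$. Taking expectations gives
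$$\mathrm{OPT}<(\hat s+1)\,\frac{w\,\mathbb E|A_{S^*}|}{B}\le(\hat s+1)\,w\,r(G).$$
Since $\hat s$ is an integer, the theorem follows. ∎

If the favoured side starts with no seat, Theorem 5 is also a guarantee for $\mathrm{DoW}$, and for $\mathrm{MoV}/2$ when $t=2$. For $\mathrm{DoW}$ from an arbitrary starting position, Theorem 2 rules out such a guarantee unless $\mathrm P=\mathrm{NP}$.

**Theorem 6.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. Fix an admissible rule of width $w\le\infty$, a number $t\ge2$ of parties and an integer $r\ge1$. On networks of reach at most $r$, the largest achievable ratio is $1/(rw)$ if the campaign is destructive, or $t=2$, or the rule is veto, where $1/\infty=0$. In every other case it is $0$.*

*Proof.* Theorems 1 and 4 exclude every ratio above $1/(rw)$, and Theorem 5 achieves this ratio in the three listed cases. In the remaining cases, Theorem 1 excludes positive ratios if $w=\infty$, and Theorem 2 excludes them if $w<\infty$. ∎

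## 6. Conclusions and Future Work

For admissible rules, and under SSEH and $\mathrm P\neq\mathrm{NP}$, we determined the fraction of the optimal number of seats that a campaign can secure up to an additive constant. Whenever it is positive, it equals $1/(rw)$ and can be attained without knowing the network. With three or more parties, veto is the only admissible rule for which a constructive campaign achieves a constant ratio.

Three questions remain. Theorem 5 allows any real reach, while the matching lower bound is proved only for integer reach. The exact constants, and the bound for unbounded width, rely on SSEH, and it would be useful to derive them from $\mathrm P\ne\mathrm{NP}$ alone. Finally, our reductions let voters order the candidates of a party freely. Better ratios may be possible when all voters follow the order of each party's list.
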